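# Rescaled MM Algorithms for Ranking Scores: Convergence, Bias and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for fitting Bradley-Terry models commonly normalize the scores after every step. This is harmless for maximum likelihood estimation, but under a Gamma prior it changes the algorithm. Vojnovic, Yun and Zhou found one normalization that accelerates the MM algorithm for the posterior mode, and reported that another, the unit sum, sometimes fails to converge. We ask what the algorithm computes under an arbitrary normalization.

We prove that the scores converge for every data set and every monotone normalization, including the sum, the maximum, the median, the geometric mean and a fixed reference item. All possible limits lie on one curve through the posterior mode. Beyond a critical point of this curve, the scores of a densely compared set of items collapse to zero. We identify this set and the exact rate of collapse of each item.

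We then characterize the normalizations that are always exact and those that never collapse. With $n$ items, the worst-case threshold for collapse is exactly $1-2/n$ times the scale chosen by Vojnovic, Yun and Zhou. For random comparison graphs we determine the exponential order of the critical scale and show that, below it, all but a vanishing fraction of the scores tend to zero.

## 1. Introduction

Bradley-Terry models turn comparison outcomes, such as game results or user choices, into positive ranking scores. The likelihood depends only on ratios of scores, so iterative methods fix the scale by a convention. A prior distribution is often added to guarantee that an estimate exists. The prior has a scale of its own, and a convention that disagrees with it perturbs every iteration.

Our goals are (a) to determine the limit of the MM algorithm under any such convention, and (b) to find out which conventions are safe, both in the worst case and for random data.

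**Related work.** The MM algorithm for maximum likelihood (ML) estimation goes back to Zermelo (1929) and was generalized by Hunter (2004). Caron and Doucet (2012) adapted it to maximum a posteriori (MAP) estimation under Gamma$(\alpha,\beta)$ priors. Vojnovic et al. (2019) accelerated that algorithm by rescaling the scores to have sum $n(\alpha-1)/\beta$. With unit sum instead, they observed a non-monotone posterior, and no convergence for their strongest prior (their Figure 5 and Table 3). Their theory covers only the first scale. Later rate analyses, such as Qu et al. (2023), Han et al. (2026) and He (2026), prove linear convergence when a positive solution exists.

Normalized iterations of monotone maps are the subject of nonlinear Perron-Frobenius theory. Its convergence theorems (Krause 1986, Lemmens and Nussbaum 2012) use positivity conditions on the boundary or assume a positive eigenvector. Both can fail here. Without a positive eigenvector, the general theory confines the accumulation points to a face of the simplex, but does not give a limit (Lins 2007).

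The closest results concern Sinkhorn's algorithm on infeasible problems (Gietl and Reffel 2013, Aas 2014, Hayashi et al. 2024, Baradat and Ventre 2024). Qu et al. (2023) identified MM with Sinkhorn's algorithm, and when the sum of the scores is fixed, the prior acts as one extra matrix row. For that normalization, the layered limit in Section 3 corresponds to the decomposition found in those papers. The reduction does not apply to nonlinear normalizations. Our proof uses no objective function. One of its steps adapts an idea from averaged nonexpansive maps, whose step length tends to their average speed (Baillon et al. 1978).

**Summary of our contributions.**

- The scores converge under every normalization (Theorem 3.1). Their logarithms may diverge, and a densest-subgraph problem determines when this happens and how fast (Theorem 3.2).
- The rescaling of Vojnovic et al. is the only normalization that always returns the MAP estimate. Rescaling to sum $s$ avoids collapse on all data if and only if $s\ge (n-2)(\alpha-1)/\beta$ (Theorem 4.1).
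- Acceleration does not require the special scale. While the limit stays in a bounded range, every normalization has a rate bounded independently of $\beta$. Near the critical scale $s_c$, the asymptotic convergence time grows as $1/(s-s_c)$ (Theorem 4.2).
- For random comparison graphs, collapse has a sharp threshold with an explicit constant. For items of equal strength, unit-sum rescaling needs between $2\log n$ and about $6.52\log n$ comparisons per item, and stronger priors need more (Theorem 5.1).

**Organization of the paper.** Section 2 defines the algorithms. Section 3 describes their limits, Section 4 compares normalizations, and Section 5 treats random data. Section 6 discusses the results. All proofs are in Section 7.

## 2. Problem formulation

There are $n$ items and $m\ge1$ comparisons. Comparison $k$ involves a set $C_k$ of at least two items, and is won by item $i$ with probability
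$$p_{ki}(\theta)=\frac{A_{ki}\theta_i}{(A\theta)_k}.$$
The weights $A_{ki}$ are fixed, positive for $i\in C_k$, and zero otherwise. *Paired comparisons* are the case $|C_k|=2$ with unit weights. The likelihoods of the Luce model, the Plackett-Luce model, and the Rao-Kupper model with a fixed tie parameter are also products of such factors, up to constants.

Vector inequalities are coordinatewise. We write $x(S)=\sum_{i\in S}x_i$ for a vector $x$, and $w_i=\log\theta_i$. Let $m(S)$ be the number of comparisons with $C_k\subseteq S$. Let $N(T)=m-m(T^c)$ be the number that involve an item of $T$.

**MAP estimation.** Let $\gamma=\alpha-1>0$ and $\beta>0$. Let $W_i$ be the number of wins of item $i$, and put
$$b_i=\gamma+W_i,\qquad B=\sum_i b_i=\gamma n+m .$$
The MAP estimate maximizes
$$\sum_i b_i\log\theta_i-\sum_k\log(A\theta)_k-\beta\sum_i\theta_i, \tag{2.1}$$
which is strictly concave in $w$. Its optimality conditions are $E_i(\theta)=b_i$, where
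$$E_i(\theta)=\beta\theta_i+\sum_kp_{ki}(\theta).$$
Summing them shows that the MAP scores add up to $s^*=\gamma n/\beta$.

**The MM map.** The classic update is
$$F_i(\theta)=\frac{b_i}{\beta+\sum_{k:\,i\in C_k}A_{ki}/(A\theta)_k}=\frac{b_i\theta_i}{E_i(\theta)}.$$
It extends continuously to $[0,\infty)^n$, with $F_i=0$ when one of the terms $(A\theta)_k$ in the sum vanishes. The map $F$ is nondecreasing and bounded by $b/\beta$. Moreover,
$$F(\tau\theta)\le\tau F(\theta)\ \text{ for }\tau>1,\qquad F(\tau\theta)\ge\tau F(\theta)\ \text{ for }0<\tau<1, \tag{2.2}$$
with strict inequality in every coordinate where $F_i(\theta)>0$.

**Rescaled MM algorithms.** A *normalization* is a continuous, nondecreasing function $\nu:[0,\infty)^n\to[0,\infty)$ with $\nu(\mathbf 1)>0$ and $\nu(\tau\theta)=\tau\nu(\theta)$ for $\tau>0$. It defines the iteration
$$\theta^{(t+1)}=F(\theta^{(t)})/\lambda_t,\qquad \lambda_t=\nu(F(\theta^{(t)})). \tag{2.3}$$
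The starting point is any positive vector. By discarding one step, we assume $\nu(\theta^{(0)})=1$.

*Rescaling to sum $s$* means $\nu(\theta)=\sum_i\theta_i/s$. The accelerated algorithm of Vojnovic et al. is the case $s=s^*$.

## 3. Convergence and collapse

The results of this section hold for all the models of Section 2.

### 3.1 General convergence theorem

We first construct a curve that depends on the data and the prior, but not on the normalization.

**Lemma 3.1.** *For each $\lambda>0$, the set $\{x\ge0:F(x)\ge\lambda x\}$ has a largest element $\Theta(\lambda)$, and the following hold.*

*(a) The vectors $z^0=b/(\beta\lambda)$ and $z^{l+1}=F(z^l)/\lambda$ are positive and decrease to $\Theta(\lambda)$. In particular, $F(\Theta(\lambda))=\lambda\Theta(\lambda)$.*

*(b) If $z$ is positive and $F(z)\le\lambda z$, then $z\ge\Theta(\lambda)$.*

*(c) The curve $\Theta$ is continuous and nonincreasing. For each normalization there is a unique $\lambda_\nu$ with $\nu(\Theta(\lambda_\nu))=1$. The value $\nu(\Theta(\lambda))$ is above $1$ for $\lambda<\lambda_\nu$ and below $1$ for $\lambda>\lambda_\nu$.*

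**Theorem 3.1.** *For every data set, normalization and starting point, $\lambda_t\to\lambda_\nu$ and*
$$\theta^{(t)}\to\hat\theta:=\Theta(\lambda_\nu).$$

If $\hat\theta$ is positive, then $E_i(\hat\theta)=b_i/\lambda_\nu$. The algorithm therefore maximizes (2.1) with every $b_i$ divided by $\lambda_\nu$. The normalization changes the value of a win, while leaving the number of comparisons unchanged.

### 3.2 Collapse of scores

We say that item $i$ *collapses* if $\hat\theta_i=0$, and *survives* otherwise. Define
$$Z(\lambda)=\{i:\Theta_i(\lambda)=0\},\qquad \mu_i=\min\{\lambda:i\in Z(\lambda)\},\qquad \mu=\min_{S:\,m(S)>0}\frac{b(S)}{m(S)},$$
where $\mu_i=\infty$ if $\Theta_i$ never vanishes. Since $b(S)\ge\gamma|S|+m(S)$, we have $\mu>1$.

**Theorem 3.2.**

*(a) The set $Z(\lambda)$ is the largest maximizer of $\lambda m(S)-b(S)$ over all sets $S$ of items. Moreover,*
$$\beta\sum_i\Theta_i(\lambda)=\max_T\{b(T)/\lambda-N(T)\}, \tag{3.1}$$
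*and the smallest maximizer in (3.1) is $Z(\lambda)^c$.*

*(b) Some item collapses if and only if $\lambda_\nu\ge\mu$. Each collapsing item satisfies*
$$\lim_{t\to\infty}\big(\theta_i^{(t)}\big)^{1/t}=\mu_i/\lambda_\nu .$$

*(c) For every $t$, $\ \|w^{(t+1)}-w^{(t)}\|_\infty\ge\frac12\log(\lambda_\nu/\mu)$.*

By (c), if $\lambda_\nu>\mu$, the usual stopping rule $\|w^{(t+1)}-w^{(t)}\|_\infty\le\xi$ is never met for small $\xi$, although the scores converge.

Setting the left side of (3.1) equal to $\beta s$ gives the following explicit form.

**Corollary 3.1.** *For rescaling to sum $s$,*
$$\lambda_\nu=\max_{T\neq\emptyset}\frac{b(T)}{\beta s+N(T)},$$
*and the survivors form the smallest maximizing set. No item collapses if and only if*
$$s>s_c:=\frac{B/\mu-m}{\beta}.$$
*In that case $\lambda_\nu=B/(\beta s+m)$.*

### 3.3 A simple illustrative example

Suppose that items 1 and 2 beat each other $K$ times, and that item 3 is never compared. All three MAP scores equal $\gamma/\beta$, and $s_c=\gamma K/(\beta(\gamma+K))$. Rescale to sum $s$, starting with equal scores for items 1 and 2. Their common score $x_t$ satisfies
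$$\frac1{x_{t+1}}=\frac{s_c}{s}\cdot\frac1{x_t}+\frac1s\Big(2+\frac{\gamma}{\gamma+K}\Big).$$
For $s>s_c$ it converges to a positive limit, with factor $s_c/s$. For $s=s_c$ it is of order $1/t$. For $s<s_c$ it is of order $(s/s_c)^t$.

## 4. Choice of normalization

From here on we consider paired comparisons.

### 4.1 Exact and safe normalizations

**Theorem 4.1.** *Fix $n\ge3$, the prior, and a normalization $\nu$.*

*(a) The limit is the MAP estimate for every data set if and only if $\nu(\theta)=\sum_i\theta_i/s^*$.*

*(b) No item collapses, whatever the data, if and only if*
$$\nu(x)\le\frac{\sum_ix_i}{(1-2/n)s^*}\quad\text{for every }x\ge0\text{ with at least two zero coordinates.} \tag{4.1}$$

Thus fixing the sum, the maximum, or one reference score at a value $s$ is safe exactly when $s\ge(1-2/n)s^*$. Fixing the geometric mean is safe at every value, but is not exact.

Two items that meet often can exploit an incorrect scale in any data set.

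**Proposition 4.1.** *Let $S$ be a pair of items with $u$ wins and $v$ losses in total against the other items. Add $K$ wins in each direction within $S$. Then, for every fixed $s\ge s^*$, rescaling to sum $s$ gives*
$$\liminf_{K\to\infty}\hat\theta(S)\ge s-s^*+\frac{2\gamma-v}{\beta}.$$
*Also, $\liminf_{K\to\infty}s_c\ge(1-2/n)s^*-u/\beta$.*

### 4.2 Convergence rates

When no item collapses, let $r$ be the supremum over starting points of $\limsup_t\|w^{(t)}-\hat w\|_\infty^{1/t}$, where $\hat w=\log\hat\theta$.

Following Vojnovic et al., let $\mathbf M=(m_{ij})$ be the matrix of comparison counts, $d(\mathbf M)$ its largest row sum, and $a(\mathbf M)$ the second smallest eigenvalue of its Laplacian. Let $\kappa$ be the ratio of its largest and smallest row sums.

**Theorem 4.2.**

*(a) Suppose that the comparison graph is connected and $\|\hat w\|_\infty\le\omega$. For every normalization,*
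$$\frac1{1-r}\le C_\omega\min\Big\{1+\frac{d(\mathbf M)}\beta,\ \kappa\log(n\kappa)\,\frac{d(\mathbf M)}{a(\mathbf M)}\Big\},$$
*where $C_\omega$ depends only on $\omega$.*

*(b) Fix a data set and a prior with $s_c>0$. For rescaling to sum $s$, the ratio $(1-r)/(s-s_c)$ stays between two positive constants as $s\downarrow s_c$.*

Part (a) matches the accelerated rate of Vojnovic et al. up to the factor $\kappa\log(n\kappa)$ and the dependence on $\omega$.

## 5. Random comparison data

Let each pair be compared once with probability $d/(n-1)$, independently, where $d=d_n\to\infty$. Outcomes are independent and follow a Bradley-Terry model.

Let $q_i$ be the probability that item $i$ beats a uniformly chosen opponent. Assume that $\max_iq_i\to q<1$. Assume also that, for each $\varepsilon>0$, the fraction of items with $q_i\ge q-\varepsilon$ stays bounded away from zero. Necessarily $q\ge1/2$, with equality for items of equal strength.

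The prior may depend on $n$. Assume $0<\gamma\le d^2$ and $1+d/(2\gamma)\to g\in[1,\infty]$. A fixed prior has $g=\infty$. With the convention $e^{-\infty}=0$, define
$$I=\sup_{t>0}\big\{1-qe^{-t}-(1-q)e^{-gt}-t/2\big\}.$$
This equals $(1-\log2)/2$ for $g=1$ and $(1-\log(2q))/2$ for $g=\infty$. Below, "w.h.p." means with probability tending to one.

**Theorem 5.1.**

*(a) If $\liminf Id/\log n>1$, then w.h.p. $s_c=0$.*

*(b) If $\limsup Id/\log n<1$, then*
$$\frac1d\log\frac{s_c}{s^*}\to-I\quad\text{in probability.}$$
*Moreover, for each $\delta>0$, w.h.p. the following holds for all $s\le s_c$: at most $ne^{-(I-\delta)d}$ items survive, and on average they have at most $(1/2+\delta)d$ comparisons.*

The transition is abrupt. Above $s_c$ every item survives. At or below it, the entire score goes to a few items that have rarely been compared.

The unit-sum experiments of Vojnovic et al. use $\gamma=\beta$, so that $s/s^*=1/n$. In this setting, with $d=c\log n$, collapse occurs w.h.p. if $c<1/I$ and is absent w.h.p. if $c>1/I$. For equal strengths, $1/I$ rises from $2$ for a fixed prior to $2/(1-\log2)\approx6.52$ when $\gamma/d\to\infty$. The latter constant also appears in spanning-tree packing, where the minimum degree of a random graph crosses half its average degree (Gao et al. 2018).

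## 6. Further discussion

The results give a mechanism for the observations of Vojnovic et al. Under unit-sum rescaling the algorithm solves a different estimation problem, so it need not increase the posterior. It slows down near the critical scale, and below that scale their stopping rule fails for small tolerances.

For example, their GIFGIF A sample has $n=252$ and $m=702$. For $\gamma=\beta=10$ and $s=1$, we have $B/(\beta s+m)=3222/712<4.53$. Any 24 items with exactly one win and one loss each would give a ratio of at least $264/58>4.55$ in Corollary 3.1, forcing collapse. We have not examined their data, so this is an illustration only.

Theorem 4.2 concerns asymptotic rates, and we do not know whether its factor $\kappa\log(n\kappa)$ is necessary. We also leave open the limit of $s_c/s^*$ for random graphs of bounded average degree.

## 7. Proofs

### 7.1 Proof of Lemma 3.1

Since $F\le b/\beta$, we have $z^1\le z^0$. By monotonicity the sequence decreases, and its limit solves $F(z)=\lambda z$. Any $x\ge 0$ with $F(x)\ge\lambda x$ lies below $z^0$, and by induction below every $z^l$. This proves the existence of $\Theta(\lambda)$ and (a).

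For (b), put $x=\Theta(\lambda)$ and suppose that $\tau=\max_jx_j/z_j>1$, attained at $i$. By (2.2),
$$\lambda x_i=F_i(x)\le F_i(\tau z)<\tau F_i(z)\le\lambda x_i,$$
a contradiction.

For (c), $\Theta$ is nonincreasing by definition. Its left limit at $\lambda$ solves $F(x)=\lambda x$, so it equals $\Theta(\lambda)$ by maximality. For $\tau<1$, strictness in (2.2) gives $F(\tau\Theta(\lambda))\ge\lambda'\tau\Theta(\lambda)$ for some $\lambda'>\lambda$. Hence $\Theta(\lambda')\ge\tau\Theta(\lambda)$, which proves right continuity.

We have $\Theta(\lambda)\le b/(\beta\lambda)\to0$ as $\lambda\to\infty$. Every positive vector lies below $\Theta(\lambda)$ for small enough $\lambda$. Finally, $\lambda\nu(\Theta(\lambda))=\nu(F(\Theta(\lambda)))$ is nonincreasing, so $\nu(\Theta(\lambda))$ is strictly decreasing wherever it is positive. ∎

### 7.2 Proof of Theorem 3.1

Write $\theta^t$, $E^t_i$ and $p^t_{ki}$ for values at step $t$, and put $R_i^t=b_i/E_i^t$. Then
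$$F_i(\theta^t)=R_i^t\theta_i^t,\qquad \theta_i^{t+1}=\theta_i^tR_i^t/\lambda_t,\qquad \min_iR_i^t\le\lambda_t\le\max_iR_i^t. \tag{7.1}$$

*Step 1: an averaging identity.* Substituting (7.1) into $E_i^{t+1}$ and dividing by $R_i^t$ gives
$$\frac{E_i^t}{R_i^{t+1}}=\frac{\beta\theta_i^t}{\lambda_t}+\sum_k\frac{p_{ki}^t}{\sum_jp_{kj}^tR_j^t}. \tag{7.2}$$
The numerators on the right add up to $E_i^t$. Thus $R_i^{t+1}$ is a weighted harmonic mean of numbers between $\min_jR_j^t$ and $\max_jR_j^t$. It follows that $\min_jR_j^t$ is nondecreasing, and that $\max_jR_j^t$ decreases to a limit $\bar\lambda$.

Lemma 3.1(b) gives
$$\theta^t\ge\Theta\big(\max_jR_j^t\big). \tag{7.3}$$
Applying $\nu$ shows that $\max_jR_j^t\ge\lambda_\nu$. Hence $\bar\lambda\ge\lambda_\nu$.

*Step 2: growth over a time window.* Fix $\lambda>\lambda_\nu$. For positive $x$, define
$$G_i(x)=\frac{b_i}{\beta/\nu(x)+\sum_kA_{ki}/(Ax)_k}.$$
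This map is nondecreasing and homogeneous of degree one. It agrees with $F$ where $\nu=1$.

By Lemma 3.1(a) and (c), there is a positive $z$ with $F(z)\le\lambda z$ and $\nu(z)\le1$. Then $G(z)\le F(z)\le\lambda z$. Comparing $\theta^0$ with multiples of $z$ gives a constant $C$ such that $G^l(\theta^0)\le C\lambda^l\theta^0$ for all $l$. Applying $G^t$ and using homogeneity, we get $G^l(\theta^t)\le C\lambda^l\theta^t$.

Now $G^l(\theta^t)=\theta^{t+l}\prod_{u=t}^{t+l-1}\lambda_u$. Taking coordinates, or applying $\nu$, gives
$$\prod_{u=t}^{t+l-1}R_i^u\le C\lambda^l,\qquad\prod_{u=t}^{t+l-1}\lambda_u\le C\lambda^l\qquad\text{for all }i,t,l. \tag{7.4}$$

*Step 3: $\bar\lambda=\lambda_\nu$.* By Step 1, $R_i^t$ and $\lambda_t$ stay in a compact subinterval of $(0,\infty)$. The scores are bounded because $\beta\theta_i^t\le b_i/R_i^t$. By a diagonal argument, there are times $t_j\to\infty$ such that $(\theta^{t_j+u},p^{t_j+u},R^{t_j+u},\lambda_{t_j+u})$ converges for each $u\in\mathbb Z$.

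For the rest of this step, the symbols denote these limits, indexed by $u$. They satisfy (7.2), (7.4) and the update $\theta_i^{u+1}=\theta_i^uR_i^u/\lambda_u$. They also satisfy
$$E_i^u=\beta\theta_i^u+\sum_kp_{ki}^u>0,\qquad \lambda_u\le\max_iR_i^u=\bar\lambda .$$

Suppose that $R_i^{u+1}=\bar\lambda$. Then every denominator on the right of (7.2) with a positive numerator equals $\bar\lambda$. There are two cases.

- If $\theta_i^u>0$, then $\lambda_u=\bar\lambda$.
- If $\theta_i^u=0$, then $p_{ki}^u>0$ for some $k$. The equality $\sum_jp_{kj}^uR_j^u=\bar\lambda$ forces $R_i^u=\bar\lambda$. Also $\theta_i^{u-1}=0$ by the update, so by induction $R_i^v=\bar\lambda$ for all $v\le u$.

Either the second case occurs for some $i$ and $u$, or $\lambda_u=\bar\lambda$ for every $u$. In both events, (7.4) gives $\bar\lambda^l\le C\lambda^l$ for all $l$, so $\bar\lambda\le\lambda$. Letting $\lambda\downarrow\lambda_\nu$ proves the claim.

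*Step 4: convergence.* Return to the original sequence. By (7.3) and continuity of $\Theta$, we have $\liminf\theta^t\ge\Theta(\lambda_\nu)$. Hence
$$\liminf\lambda_t\ge\nu(F(\Theta(\lambda_\nu)))=\lambda_\nu .$$
Together with (7.1), this gives $\lambda_t\to\lambda_\nu$.

For any $\lambda<\lambda_\nu$, we eventually have $\theta^{t+1}\le F(\theta^t)/\lambda$. Comparison with the sequence in Lemma 3.1(a) yields $\limsup\theta^t\le\Theta(\lambda)$. Let $\lambda\uparrow\lambda_\nu$. ∎

### 7.3 Proof of Theorem 3.2

**Part (a).** Let $Z=Z(\lambda)$, and take $z^l$ from Lemma 3.1(a). Along a subsequence, each $p_{ki}(z^l)$ has a limit $p_{ki}$. This limit is zero if $i\in Z$ and $C_k\not\subseteq Z$.

We have $E_i(z^l)=b_iz_i^l/(\lambda z_i^{l+1})\ge b_i/\lambda$, and $E_i(z^l)\to b_i/\lambda$ for $i\notin Z$. Therefore
$$y_i:=\sum_kp_{ki}-b_i/\lambda$$
is nonnegative on $Z$, and equals $-\beta\Theta_i(\lambda)<0$ outside $Z$. For every $S$,
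$$m(S)-b(S)/\lambda\le y(S)\le y(Z).$$
Both inequalities are equalities for $S=Z$, and the second is strict unless $S\subseteq Z$. So $Z$ is the largest maximizer. Taking complements and using
$$\beta\sum_i\Theta_i(\lambda)=y(Z)-\sum_iy_i=y(Z)-m+B/\lambda$$
proves (3.1).

**Part (b).** By (a), $Z(\lambda)$ is nonempty exactly when some nonempty $S$ has $\lambda m(S)\ge b(S)$, that is, when $\lambda\ge\mu$. Now let item $i$ collapse, so that $\mu_i\le\lambda_\nu$.

For the lower bound, fix $\lambda<\mu_i$. Choose $t_0$ such that $\lambda_t\ge\lambda$ for $t\ge t_0$, and $\tau\in(0,1]$ such that $\theta^{t_0}\ge\tau\Theta(\lambda)$. Induction with (2.2) gives
$$\theta^t\ge\tau\,\Theta(\lambda)\prod_{u=t_0}^{t-1}\frac{\lambda}{\lambda_u}.$$
Since $\Theta_i(\lambda)>0$, we get $\liminf(\theta_i^t)^{1/t}\ge\lambda/\lambda_\nu$.

For the upper bound, fix $\lambda>\mu_i$ and put $Z=Z(\mu_i)$. Take the sequence $z^l\downarrow\Theta(\mu_i)$ of Lemma 3.1(a). For $j\in Z$ we have $E_j(z^l)\ge b_j/\mu_i$. The contributions of the prior and of comparisons not contained in $Z$ tend to zero. Hence some $z=z^l$ satisfies
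$$\sum_{k:\,C_k\subseteq Z}p_{kj}(z)\ge b_j/\lambda\qquad(j\in Z).$$
On positive vectors indexed by $Z$, define
$$H_j(x)=\frac{b_j}{\sum_{k:\,C_k\subseteq Z}A_{kj}/(Ax)_k}.$$
This map is nondecreasing and homogeneous. It satisfies $F_j\le H_j$ and $H_j(z)\le\lambda z_j$ for $j\in Z$. By induction, $\theta_j^t\le Cz_j\prod_{u<t}(\lambda/\lambda_u)$ on $Z$, for a constant $C$. Thus $\limsup(\theta_i^t)^{1/t}\le\lambda/\lambda_\nu$. Let $\lambda\to\mu_i$ in both bounds.

**Part (c).** If $S$ attains $\mu$, then
$$m(S)\le\sum_{i\in S}E_i^t\le b(S)/\min_jR_j^t,$$
so $\min_jR_j^t\le\mu$. We showed in Section 7.2 that $\max_jR_j^t\ge\lambda_\nu$. By (7.1), the largest and smallest coordinates of $w^{(t+1)}-w^{(t)}$ differ by at least $\log(\lambda_\nu/\mu)$. ∎

### 7.4 Proofs of Theorem 4.1 and Proposition 4.1

**Theorem 4.1(a).** The MAP estimate is $\Theta(1)$, so it is the limit exactly when $\nu(\Theta(1))=1$. Its coordinates add up to $s^*$. It therefore suffices to show that MAP estimates are dense in the simplex $\{\theta\geq 0:\sum_i\theta_i=s^*\}$.

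Take a positive integer vector $x$, and let $i$ beat $j$ exactly $Kx_i$ times for all $i\ne j$. The log-likelihood is $K$ times a sum of pair terms. Each term is strictly concave in $w_i-w_j$ and is maximized at $\theta_i/\theta_j=x_i/x_j$. The log-prior is bounded above. Comparing the MAP estimate with $s^*x/\sum_ix_i$ shows that each pair term is within $O(1/K)$ of its maximum. Hence the MAP estimate tends to $s^*x/\sum_ix_i$ as $K\to\infty$.

**Theorem 4.1(b).** Assume (4.1), and suppose that $Z=Z(\lambda_\nu)$ is nonempty. Then $m(Z)>0$ by Theorem 3.2(a), so $|Z|\ge2$. The set $T=Z^c$ is nonempty, $\lambda_\nu>1$, and $b(T)\le\gamma|T|+N(T)$. Hence
$$\beta\sum_i\hat\theta_i=b(T)/\lambda_\nu-N(T)<\gamma(n-2).$$
Now (4.1) gives $\nu(\hat\theta)<1$, a contradiction.

Conversely, suppose that (4.1) fails at a vector that vanishes, say, at items 1 and 2. MAP estimates for items $3,\dots,n$ alone are dense in the simplex with sum $(1-2/n)s^*$. So some data set on those items has a MAP estimate $y$ with $\nu(0,0,y)>1$. Let $\Theta'$ be its curve.

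Add items 1 and 2, which beat each other $K$ times and have no other comparisons. For $\lambda=1+\gamma/K$, we have $\mu\le\lambda$ and $\Theta(\lambda)\ge(0,0,\Theta'(\lambda))$. The right side tends to $(0,0,y)$ as $K\to\infty$. For large $K$ we get $\nu(\Theta(\lambda))>1$, and so $\lambda_\nu>\lambda\ge\mu$. ∎

**Proposition 4.1.** We have $b(S)=2\gamma+u+m(S)$ and $b(S)/B\to1$. Therefore
$$\beta s_c\ge\frac{B\,m(S)}{b(S)}-m=\gamma n-(2\gamma+u)\frac B{b(S)}\to\gamma(n-2)-u .$$
For $s\ge s^*$ there is no collapse, and $1/\lambda_\nu=1+\beta(s-s^*)/B$. Summing $E_i(\hat\theta)=b_i/\lambda_\nu$ over $S$ gives
$$\beta\hat\theta(S)\ge \frac{b(S)}{\lambda_\nu}-m(S)-u-v=2\gamma-v+\beta(s-s^*)\frac{b(S)}B. \qquad∎$$

### 7.5 Proof of Theorem 4.2

Let $L$ be the Laplacian with edge weights $m_{ij}\hat\theta_i\hat\theta_j/(\hat\theta_i+\hat\theta_j)^2$. Put
$$D=\operatorname{diag}(E_i(\hat\theta)),\qquad P=\mathrm{Id}-D^{-1}L,\qquad h_i=\beta\hat\theta_i/D_{ii}.$$
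The Jacobian of $w\mapsto\log F(e^w)$ at $\hat w$ is $J=P-\operatorname{diag}(h)$. It has nonnegative entries and row sums $1-h_i$. Applying $p(1-p)(x-y)^2\le px^2+(1-p)y^2$ to each comparison gives
$$L+\beta\operatorname{diag}(\hat\theta)\preceq D. \tag{7.5}$$
Thus $P$ is a reversible stochastic matrix with nonnegative eigenvalues.

Let $x^t=w^{(t)}-\hat w$, and write $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Since $\nu(\theta^t)=\nu(\hat\theta)$, we have $\min_ix_i^t\le0\le\max_ix_i^t$. In particular, $\|x^t\|_\infty\le\operatorname{osc}x^t$.

**Part (a).** Here $c$ and $C$ denote positive constants that depend only on $\omega$. By Theorem 3.1, $x^t\to0$. Hence, for some scalars $\zeta_t$,
$$x^{t+1}=Jx^t+\zeta_t\mathbf 1+o(\operatorname{osc}x^t). \tag{7.6}$$
The sign property of $x^t$ gives $\operatorname{osc}(Jx^t)\le(1-h_{\min})\operatorname{osc}x^t$. So $r\le1-h_{\min}$, and $\operatorname{osc}x^t$ is eventually nonincreasing.

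Each $D_{ii}$ is within constant factors of $\beta+\sum_jm_{ij}$. This proves the first bound, and also shows that $h_{\max}\le C\kappa h_{\min}$. If $\beta\ge d(\mathbf M)$, the second bound follows from the first because $a(\mathbf M)\le2d(\mathbf M)$.

Suppose that $\beta<d(\mathbf M)$. The spectral gap of $P$ is at least $c\,a(\mathbf M)/d(\mathbf M)$, and its stationary probabilities are at least $c/(n\kappa)$. The spectral mixing bound then gives an integer
$$l\le C\log(n\kappa)\,d(\mathbf M)/a(\mathbf M)$$
such that $\operatorname{osc}(P^lx)\le\frac14\operatorname{osc}x$ for all $x$. Also, $\operatorname{osc}(\operatorname{diag}(h)x^t)\le h_{\max}\operatorname{osc}x^t$. Iterating (7.6) yields
$$\operatorname{osc}x^{t+l}\le\big(\tfrac14+lh_{\max}+o(1)\big)\operatorname{osc}x^t .$$
If $lh_{\max}\le1/4$, then $r\le2^{-1/l}$. Otherwise $1-r\ge h_{\min}\ge c/(\kappa l)$. In both cases $1/(1-r)\le C\kappa l$.

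**Part (b).** Modulo multiples of $\mathbf 1$, the iteration is the smooth map $w\mapsto\log G(e^w)$, with $G$ as in Section 7.2. Its Jacobian at $\hat w$ is $\mathrm{Id}-D^{-1}\tilde L$, where $\tilde L$ is obtained from $L$ by adding weight $\beta\hat\theta_i\hat\theta_j/s$ to every pair. By (7.5), $0\preceq\tilde L\preceq D$.

At a fixed point of a smooth map whose Jacobian has spectral radius below one, the worst root-convergence factor equals that radius (Ortega and Rheinboldt 1970, Section 10.1). So $1-r$ is the smallest positive eigenvalue of $D^{-1}\tilde L$.

The matrix $D=\operatorname{diag}(b)/\lambda_\nu$ stays bounded above and below as $s\downarrow s_c$. Hence $1-r$ is within constant factors of the minimum cut of $\tilde L$. Indeed, indicator vectors give the upper bound. The lower bound holds because a unit vector orthogonal to $\mathbf 1$ has a gap of at least $n^{-3/2}$ between two consecutive sorted coordinates.

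With $\pi_k=\sum_{i\in S}p_{ki}(\hat\theta)$, the cut at $S$ has weight
$$V(S)=\sum_k\pi_k(1-\pi_k)+\beta\hat\theta(S)\hat\theta(S^c)/s .$$
Put $\eta=1/\lambda_\nu-1/\mu=\beta(s-s_c)/B$. The fixed-point equations give
$$\beta\hat\theta(S)+\sum_k\pi_k=b(S)/\mu+b(S)\eta. \tag{7.7}$$
A set $S$ that attains $\mu$ is proper, because $s_c>0$. Subtracting its $m(S)$ internal comparisons from (7.7) gives $V(S)\le b(S)\eta$.

For an arbitrary cut, choose the side $S$ with $\hat\theta(S)\le s/2$. Rounding each $\pi_k$ to 0 or 1 shows that the left side of (7.7) is within $2V(S)$ of an integer. For small $\eta>0$, the right side is at distance at least $\gamma\eta$ from the integers, whether or not $b(S)/\mu$ is an integer. Thus the minimum cut lies between $\gamma\eta/2$ and $B\eta$. ∎

### 7.6 Proof of Theorem 5.1

Let $L_i$ be the number of losses of item $i$, and $X(T)$ the number of losses of $T$ to $T^c$. Then $N(T)=W(T)+X(T)$ and $X(T)=L(T)-m(T)$. Put
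$$\hat g=1+\frac m{\gamma n},\qquad \Phi(T)=\frac{m\,b(T)-B\,N(T)}{\gamma n}=\frac mn|T|-W(T)-\hat gX(T).$$
Note that $\hat g\to g$ in probability. Since $\beta s_c=\max_{S\ne\emptyset}\{B\,m(S)/b(S)-m\}$, taking $T=S^c$ gives
$$\frac{s_c}{s^*}=\max_{T:\,T^c\ne\emptyset}\frac{\Phi(T)}{b(T^c)}. \tag{7.8}$$
If collapse occurs, Corollary 3.1 shows that the survivor set $T$ satisfies $b(T)/(\beta s+N(T))\ge B/(\beta s+m)$. This implies $\Phi(T)>0$.

*Step 1: proper sets with $\Phi\ge0$ are small.* Fix a small $\varepsilon>0$. W.h.p., $|m-nd/2|\le\varepsilon nd/2$ and
$$m(S)\le(|S|/n+\varepsilon)\,|S|\,d/2\qquad\text{for all }S. \tag{7.9}$$
To see this, note that Bennett's inequality bounds the failure probability for a set of size $j$ by
$$\exp\{-(\varepsilon jd/4)\log(1+\varepsilon n/j)\}.$$
There are at most $(en/j)^j$ such sets. The union bound tends to zero, because $d\to\infty$ and $\log(1+\varepsilon u)/\log(eu)$ is bounded away from zero for $u\ge1$.

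Let $T$ be a proper set with $\Phi(T)\ge0$. Then $N(T)\le m|T|/n$, so $m(T^c)\ge m|T^c|/n$. Applying (7.9) to $T^c$ and then to $T$ gives
$$|T|\le2\varepsilon n,\qquad m(T)\le\tfrac32\varepsilon d|T|,\qquad b(T^c)\ge m(T^c)\ge nd/4. \tag{7.10}$$
The degrees of the items in $T$ add up to $N(T)+m(T)\le(\frac12+2\varepsilon)d|T|$. This proves the claim about the survivors' average number of comparisons.

*Step 2: upper bounds.* Fix $\delta>0$. Choose $t>0$ and a finite $g_0\ge1$, with $g_0<g$ unless $g_0=g=1$, such that
$$1-qe^{-t}-(1-q)e^{-g_0t}-t/2>I-\delta .$$
W.h.p., $\hat g\ge g_0$. Put $\eta=\varepsilon(1+3g_0)/2$, and take $\varepsilon$ so small that $\eta\le1/2$ and $2\eta t\le\delta$. By Step 1, every proper $T$ with $\Phi(T)\ge0$ satisfies
$$0\le\Phi(T)\le\sum_{i\in T}\big[(\tfrac12+\eta)d-W_i-g_0L_i\big].$$

Call item $i$ *light* if $W_i+g_0L_i\le(\frac12+2\eta)d$, and let $Y$ be the number of light items. A light item contributes at most $d$ to this sum, and any other item at most $-\eta d$. Hence
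$$\Phi(T)\le dY,\qquad |T|\le(1+1/\eta)Y. \tag{7.11}$$

Independence across opponents and $1+x\le e^x$ give
$$\mathbb E\,e^{-t(W_i+g_0L_i)}\le\exp\{-d\,[1-q_ie^{-t}-(1-q_i)e^{-g_0t}]\}.$$
This bound is nondecreasing in $q_i$. So for large $n$, each item is light with probability at most $e^{-(I-2\delta)d}$. By Markov's inequality, w.h.p. $Y\le ne^{-(I-3\delta)d}$.

In case (a), a small $\delta$ gives $Y=0$. Then (7.11) and (7.8) imply $s_c=0$. In case (b), since $\delta$ is arbitrary, (7.11) gives the bound on the number of survivors. Together with (7.8) and (7.10), it also gives
$$s_c/s^*\le4e^{-(I-3\delta)d}.$$

*Step 3: the lower bound in case (b).* Here $d=O(\log n)$. Let $\psi(x,p)=x\log(x/p)-x+p$.

If $g<\infty$, let $t$ maximize the expression defining $I$, and put $x=qe^{-t}$ and $y=(1-q)e^{-gt}$. If $g=\infty$, put $x=1/2$ and $y=0$, and read $gy$ as $0$. In both cases,
$$x+gy=\tfrac12,\qquad \psi(x,q)+\psi(y,1-q)=I.$$
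Decrease $x$ slightly, so that $x+gy<1/2$ and the second sum remains below $I+\delta$.

Fix a set $U$ of $\lfloor n/d^2\rfloor$ items whose $q_i$ are sufficiently close to $q$. *Select* $i\in U$ if it has exactly $j=\lfloor xd\rfloor$ wins and $l=\lfloor yd\rfloor$ losses against $U^c$. Summing over ordered lists of distinct opponents shows that, for large $n$, this has probability at least
$$\Big(1-\frac d{n-1}\Big)^{n-1}\frac{(q_id-o(1))^j}{j!}\,\frac{((1-q_i)d-o(1))^l}{l!}\ \ge\ e^{-(I+2\delta)d}.$$
The $o(1)$ terms account for excluding $U$ and the opponents already chosen. The last inequality follows from Stirling's formula.

The selections are independent, and for small $\delta$ their expected number tends to infinity. So w.h.p. at least half that number are selected. Independently of the selections, each item of $U$ has a comparison within $U$ with probability $O(1/d)$. By Markov's inequality, w.h.p. at least half of the selected items have no such comparison. Let $T$ be the set of these items. Then w.h.p. $|T|\ge ne^{-(I+3\delta)d}$.

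Since $x+gy<1/2$, w.h.p. every $i\in T$ satisfies $m/n-W_i-\hat gL_i\ge1$. Hence $\Phi(T)\ge|T|$. Also $b(T^c)\le B\le2nd^2$. By (7.8), w.h.p.
$$s_c/s^*\ge e^{-(I+4\delta)d}.$$
As $\delta$ is arbitrary, the proof is complete. ∎
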